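# Time-invariant versus rotating linear systems for covariance paths: the worst-case cost ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Ning's weighted-least-squares covariance paths are steered by system matrices with rotating eigenspaces, under a cost that gives weight $\epsilon$ to the antisymmetric part. We ask how much is lost when the system matrix must be constant. For dimension $n\ge2$ and weight $\epsilon\ge1$, we prove that the worst-case ratio of the two optimal costs is
$$\min\{\epsilon^{1/2},\ (n\epsilon)^{1/4},\ n\}$$
up to a factor $(n\epsilon)^{o(1)}$. This factor is polylogarithmic for $\epsilon\ge n$, and for $\epsilon\ge n^4$ the ratio has exact order $n\log^2\epsilon$. The lower bounds come from explicit, very ill-conditioned endpoints whose relative position has rapidly oscillating leading minors. The upper bounds come from random perturbations that stabilize Gaussian elimination. We also show that, as $\epsilon\to\infty$, the optimal cost $\pi^2/2$ is the threshold below which constant matrices lose only a bounded factor in every dimension.

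**Index Terms:** covariance interpolation, optimal control, matrix logarithm, triangular factorization, smoothed analysis.

## I. Introduction

Covariance matrices estimated from successive windows of a time series, such as a functional MRI recording, drift over time. The drift can be modelled by a linear system $\dot{\boldsymbol x}_t=A_t\boldsymbol x_t$, whose state covariance obeys
$$\dot P_t=A_tP_t+P_tA_t'.\tag{1}$$
Ning [1] selects the system matrix using the cost
$$f_\epsilon(A)=\|A_{\rm s}\|_{\rm F}^2+\epsilon\|A_{\rm a}\|_{\rm F}^2,$$
where $A_{\rm s}$ and $A_{\rm a}$ are the symmetric and antisymmetric parts of $A$. For positive definite endpoints $P_0,P_1$, the optimal value is
$$J=\inf\Big\{\int_0^1f_\epsilon(A_t)\,dt\ \Big|\ (1)\text{ steers }P_0\text{ to }P_1\Big\}.$$
His optimality conditions give system matrices whose eigenspaces rotate at a constant rate. His upper bound on $J$ [1, Prop. 5] is $\|\hat A\|_{\rm F}^2$, where
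$$\hat A=\log\big(P_0^{-1/2}(P_0^{1/2}P_1P_0^{1/2})^{1/2}P_0^{-1/2}\big)$$
is the logarithm of the optimal mass transport map. This bound uses a constant system matrix.

The aim of this work is to find how far that bound can be improved by choosing a better constant matrix, and hence how much the rotation gains. We define
$$\bar J=\min\{f_\epsilon(A)\mid e^AP_0e^{A'}=P_1\},\qquad \rho_n(\epsilon)=\sup_{P_0\ne P_1}\bar J/J,$$
with the supremum over $n\times n$ endpoints. Then $J\le\bar J\le\|\hat A\|_{\rm F}^2$. For $n\ge2$ and $\epsilon\ge1$, put
$$\mu=\min\{\epsilon^{1/2},(n\epsilon)^{1/4},n\}.$$
Theorems 1 and 3 give the following bounds, with absolute constants $c,C>0$.

| Range | Lower bound on $\rho_n(\epsilon)$ | Upper bound on $\rho_n(\epsilon)$ |
|---|---|---|
| $1\le\epsilon\le n$ | $c\mu/\log(2\mu)$ | $\mu\exp\big(C\sqrt{\log n\,\log\log 4n}\big)$ |
| $\epsilon\ge n$ | $c\mu/\log(2\mu)$ | $C\mu\log^6\epsilon$ |
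| $\epsilon\ge n^4$ | $c\,n\log^2\epsilon$ | $C\,n\log^2\epsilon$ |

In particular, for every fixed $a\ge0$,
$$\rho_n(n^a)=n^{\min\{a/2,\ (1+a)/4,\ 1\}+o(1)}.$$
Theorem 2 shows that, for large $\epsilon$, a dimension-free comparison holds when $J$ stays below $\pi^2/2$ and fails above that value.

Geodesics for quadratic costs of this type on the general linear group were described by Martin and Neff [2]. The induced metric on covariances belongs to the kernel family studied in [3], [4]. Noisy systems are treated in [5], and a related shear cost in [6]. That time-varying symmetric systems can produce rotations is the holonomy effect studied by Abdelgalil and Georgiou [7]. We know of no earlier worst-case comparison of $\bar J$ with $J$. Our upper bounds build on the smoothed analysis of Gaussian elimination by Sankar, Spielman and Teng [8]. One of them needs a new perturbation adapted to all dyadic scales.

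Section II contrasts constant and time-varying systems, and Section III constructs the lower bounds. Section IV relates constant systems to triangular factorizations. Section V proves the upper bounds. Sections VI and VII contain examples and a discussion.

All matrices are real, and $M'$ is the transpose. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. Singular values $\sigma_i$ are in decreasing order. The $j$th *pivot* of a matrix is the ratio of its leading minors of orders $j$ and $j-1$. In a factorization $LU$, the factor $L$ is unit lower triangular and $U$ is upper triangular. The constants $c,C$ are absolute and may change from line to line.

## II. Constant and time-varying system matrices

### A. Logarithmic singular values

For invertible $M$, let $\ell_r(M)$ be the Euclidean norm of the $r$ entries of largest modulus in $(\log\sigma_i(M))_i$. Write $\ell=\ell_n$. Horn's inequalities [9] give
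$$\ell_r(MN)\le\ell_r(M)+\ell_r(N).$$
Weyl's inequalities [9] say that $\ell_r(M)$ does not increase if the singular values are replaced by the moduli of the eigenvalues.

It follows that $d_r(P,R)=2\ell_r(P^{-1/2}R^{1/2})$ is a metric on positive definite matrices, invariant under congruence and inversion. The metric $d_n$ is the Fisher–Rao distance.

Let $P\#R$ denote the geometric mean, so that $Y=P^{-1}\#R$ is the positive definite solution of $YPY=R$. We use the known inequality [10, Ch. 6]
$$d_r(P\#R,\tilde P\#\tilde R)\le\tfrac12d_r(P,\tilde P)+\tfrac12d_r(R,\tilde R).\tag{2}$$
Indeed, Weyl's inequalities for $R^{-1/2}\tilde R^{1/2}$ give the case $P=\tilde P=I$. Congruence, symmetry of $\#$ and the triangle inequality give the rest.

### B. Rotation without an antisymmetric part

**Lemma 1.** *If $P_1=e^BP_0e^{B'}$, then $\sqrt J\le\|B_{\rm s}\|_{\rm F}+\|B_{\rm a}\|_{\rm F}$ for every $\epsilon>0$.*

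*Proof.* Along $P_t=e^{tB}P_0e^{tB'}$, solve (1) with a symmetric $A_t$. In an eigenbasis of $P_t$, with eigenvalues $p_i$, the solution is
$$(A_t)_{ij}=(B_{\rm s})_{ij}+\frac{p_j-p_i}{p_i+p_j}(B_{\rm a})_{ij}.$$
Its norm is at most $\|B_{\rm s}\|_{\rm F}+\|B_{\rm a}\|_{\rm F}$. ∎

Concatenating controls shows that $\sqrt J$ satisfies the triangle inequality. The next lemma shows that a constant system, unlike the one in Lemma 1, must pay for its rotation through $A_{\rm a}$.

**Lemma 2.** *Let $\dot T_t=A_tT_t$ and $T_0=I$. Then $\ell(T_1)\le\int_0^1\|(A_t)_{\rm s}\|_{\rm F}\,dt$. If $A_t=A$ is constant and $e^A=QY$ is the polar decomposition, then also*
$$\|Q-I\|_{\rm F}\le\|A_{\rm a}\|_{\rm F}.$$

*Proof.* The curve $T_t'T_t$ has Fisher–Rao speed $2\|(A_t)_{\rm s}\|_{\rm F}$, which proves the first claim.

For the second, write $T_t=Q_tY_t$. At a fixed time, take a singular value decomposition $T=O_1\Sigma O_2'$. Put $M=O_1'\dot TO_2$ and $\Omega=O_1'\dot QO_2$. The matrix $\Omega$ is antisymmetric, and
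$$M_{ij}-M_{ji}=(\sigma_i+\sigma_j)\Omega_{ij}.$$
Since $A$ is constant, $\dot T=AT=TA$. Thus $B=O_1'AO_1+O_2'AO_2$ has entries $B_{ij}=M_{ij}(\sigma_i^{-1}+\sigma_j^{-1})$. Therefore
$$\Omega_{ij}=\frac{2\sigma_i\sigma_j}{(\sigma_i+\sigma_j)^2}(B_{\rm a})_{ij}.$$
This gives $\|\dot Q\|_{\rm F}\le\frac12\|B_{\rm a}\|_{\rm F}\le\|A_{\rm a}\|_{\rm F}$, and we integrate. ∎

## III. Lower bounds

### A. Graded endpoints

For an invertible matrix $X$ and $\tau>0$, consider
$$P_0=\Delta^2,\qquad P_1=XP_0X',\qquad \Delta=\operatorname{diag}(\tau,\tau^2,\dots,\tau^n).\tag{3}$$

**Lemma 3.** *Suppose that $b=\liminf_{\tau\to0}\bar J$ is finite. Then there are a matrix $A$ with $f_\epsilon(A)=b$ and an orthogonal $Q$ with $\|Q-I\|_{\rm F}\le\|A_{\rm a}\|_{\rm F}$ such that the pivots $d_j$ of $Q'X$ exist, are nonzero, and satisfy*
$$\sum_j\log^2|d_j|\le\|A_{\rm s}\|_{\rm F}^2.$$

*Proof.* Choose minimizers $A_\tau$ converging to $A$ along a sequence that realizes $b$. Put $U_\tau=X^{-1}e^{A_\tau}$. The endpoint condition says that $O_\tau=\Delta^{-1}U_\tau\Delta$ is orthogonal, and $(O_\tau)_{ij}=\tau^{j-i}(U_\tau)_{ij}$.

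Both families are bounded. Hence $U=\lim U_\tau$ is upper triangular, and every limit of $O_\tau$ is lower triangular and orthogonal. So $U_{ii}=\pm1$.

Write $e^A=QY$ as in Lemma 2. Then $Y=Q'XU$ is positive definite with pivots $|d_j|$. Weyl's inequalities for the Cholesky factor of $Y$ give $\sum_j\log^2|d_j|\le\ell(Y)^2$. Lemma 2 finishes the proof. ∎

We therefore look for a matrix $X$ that is cheap to reach and has many small pivots that survive any small perturbation.

### B. A matrix with oscillating minors

Fix $r=2^k$ with $k\ge0$, an integer $m\ge(k+1)^2$, and $0<\beta\le1$. Set
$$w_l=\frac{\beta^22^l}{r(k+1)}\quad(0\le l<k),\qquad w_*=\frac{\beta^2}{rm}.$$
We describe a walk on $r\times r$ matrices that starts at zero. Each *move* changes one entry.

Arrange the dyadic squares of $\{1,\dots,r\}^2$ in a quadtree. The *opposite block* of a square of side $2^l<r$ is the diagonally opposite square in the same parent. Traverse the tree depth first, with the following rules.

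- On entering a square of side $2^l<r$, add $w_lI$ to its opposite block, one diagonal entry at a time. On leaving the square, undo these moves.
- While at a leaf $(x,y)$, add and then subtract $w_*$ in entry $(x,y)$, and do this $m$ times in all.

At the leaf $(x,y)$, the opposite blocks use every row except $x$ and every column except $y$, once each. So the current matrix alternates between a singular matrix and a weighted permutation matrix.

There are at most $4r^2+2mr^2$ moves. In any fixed row or column, the absolute values of the moves sum to at most
$$\sum_{l<k}2\,\frac r{2^l}\,w_l+2mrw_*\le4\beta^2.$$

Given $n\ge8mr^2$, append moves of size zero so that there are $n-2r$ moves. Let move $j$ add $g_j$ to entry $(p_j,q_j)$. Let $F$ and $G$ be the $r\times(n-2r)$ matrices whose $j$th columns are
$$-\operatorname{sgn}(g_j)\sqrt{|g_j|}\,\boldsymbol e_{p_j}\qquad\text{and}\qquad\sqrt{|g_j|}\,\boldsymbol e_{q_j}.$$
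Then $FF'$ and $GG'$ are diagonal and at most $4\beta^2I$. The walk returns to zero, so $FG'=0$. Define
$$X=\begin{bmatrix}0&F&-I\\G'&I&0\\I&0&0\end{bmatrix}
=\begin{bmatrix}I&F&0\\0&I&G'\\0&0&I\end{bmatrix}
\begin{bmatrix}0&0&-I\\0&I&0\\I&0&0\end{bmatrix}.\tag{4}$$

**Proposition 1.** *Let $\epsilon\ge r^2m^3$. For all sufficiently small $\tau$, the endpoints (3) built from (4) satisfy*
$$J\le r\Big(\frac\pi{\sqrt2}+4\beta\Big)^2,\qquad \bar J\ge c\beta^4\,mr^2\log^2\frac{2\epsilon}{r^2m^3}.$$

*Proof.* The right factor in (4) is the exponential of an antisymmetric matrix of Frobenius norm $\pi\sqrt{r/2}$. The left factor is $I+B=e^B$, where $B^2=0$, $\|B\|\le2\beta$ and $\|B\|_{\rm F}^2\le8\beta^2r$. Lemma 1 and the triangle inequality give the bound on $J$. Also $\|X\|\le3$.

For the bound on $\bar J$, take $A,Q$ from Lemma 3. Write $Q'X=X+E$, so that $\|E\|_{\rm F}\le3\|A_{\rm a}\|_{\rm F}$.

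*One pivot.* Consider a move $j$ that subtracts $w_*$ at the leaf $(x,y)$. Let $\omega_x(p)$ be the nonzero entry in row $p$ just before this move. Thus $\omega_x(x)=w_*$, and $\omega_x(p)=w_l$ when $p$ lies in the sibling of the dyadic interval of length $2^l$ containing $x$. The nonzero entry in column $q$ is $\omega_y(q)$.

In the leading block of $X$ of order $r+j$, use the rows and columns $r+1,\dots,r+j-1$ to eliminate the first $j-1$ columns of $F$ and rows of $G'$. The upper left block becomes the current matrix of the walk. For $p,q\le r$, divide row $p$ by $\sqrt{\omega_x(p)}$ and column $q$ by $\sqrt{\omega_y(q)}$. The result is
$$\begin{bmatrix}\Pi&0&\boldsymbol e_x\\0&I&0\\\boldsymbol e_y'&0&1\end{bmatrix},\tag{5}$$
where $\Pi$ is a permutation matrix with $\Pi\boldsymbol e_y=\boldsymbol e_x$. Its last pivot is zero.

Apply the same operations to $X+E$. They involve only the first $r+j-1$ rows and columns, so they preserve $d_{r+j}$. They produce (5) plus an error, of Frobenius norm $\zeta$ say. If $\zeta\le1/2$, the Schur complement formula gives
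$$|d_{r+j}|\le7\zeta+2\zeta^2\le8\zeta.\tag{6}$$

*Averaging over leaves.* Group the row indices into the disjoint sets $\{p\}\cup\{r+i:p_i=p\}$, and group the column indices similarly using $q_i$. Let $e_{pq}$ be the Frobenius norm of the corresponding block of $E$.

The row operations act separately on each group. Their squared norm on group $p$ is at most $1+(1+4\beta^2)/\omega_x(p)\le6/\omega_x(p)$. The same holds for columns. Hence
$$\zeta^2\le\zeta_{xy}^2:=36\sum_{p,q}\frac{e_{pq}^2}{\omega_x(p)\,\omega_y(q)}.$$
For each $p$,
$$\frac1r\sum_x\frac1{\omega_x(p)}=\frac1r\Big(\frac1{w_*}+\sum_{l<k}\frac{2^l}{w_l}\Big)=\frac{m+k(k+1)}{\beta^2}\le\frac{2m}{\beta^2}.$$
Put $z=576\,m\beta^{-2}\|A_{\rm a}\|_{\rm F}$. The mean of $\zeta_{xy}^2$ over the leaves is then at most $(z/16)^2$, so $\zeta_{xy}\le z/8$ for at least three quarters of them.

If $z<1$, (6) gives at least $\frac34mr^2$ pivots of modulus at most $z$. In particular $z>0$. With $\chi=\epsilon/(r^2m^3)\ge1$, Lemma 3 yields in all cases
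$$f_\epsilon(A)\ge c\beta^4mr^2\big(\log_+^2(1/z)+\chi z^2\big).$$
Comparing $z$ with $(2\chi)^{-1/4}$ shows that
$$\log_+^2(1/z)+\chi z^2\ge c\log^2(2\chi),\tag{7}$$
which completes the proof. ∎

### C. Choice of parameters

**Theorem 1.** *For $n\ge2$ and $\epsilon\ge1$, we have $\rho_n(\epsilon)\ge c\mu/\log(2\mu)$. If $\epsilon\ge n^4$, then $\rho_n(\epsilon)\ge c\,n\log^2\epsilon$.*

*Proof.* Take $\beta=1$. Put $n_*=\min\{n,\epsilon\}$ and $\epsilon_*=\min\{\epsilon,n^3\}$. Then $n_*\le\epsilon_*\le n_*^3$ and $\mu=(n_*\epsilon_*)^{1/4}$. Since $\rho_n\ge1$, we may assume that $n_*$ exceeds a large constant. Let
$$m=\Big\lceil\max\Big\{\tfrac1{16}\sqrt{\epsilon_*/n_*},\ \log_2^2(2n_*)\Big\}\Big\rceil.$$
Then $m\le\epsilon_*^{1/3}/8$, so there is a largest power of two $r\ge1$ with
$$r^2\le\min\{n_*/(8m),\ \epsilon_*/m^3\}.$$
Proposition 1 applies and gives
$$\rho_n(\epsilon)\ge c\,rm\ge c\min\{\sqrt{n_*m},\sqrt{\epsilon_*/m}\}\ge c\mu/\log(2n_*).$$
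As $n_*\le\mu^2$, the first claim follows.

For the second claim with $n\ge8$, take $r=1$ and $m=\lfloor n/8\rfloor$. For $n<8$, use (4) with $r=1$ and $F=G=0$. Then $J\le\pi^2/2$, and the first pivot of $Q'X$ has modulus at most $\|A_{\rm a}\|_{\rm F}$. Lemma 3 and (7) give $\bar J\ge c\log^2\epsilon$ for small $\tau$. ∎

## IV. Constant systems from triangular factorizations

From now on we work in an orthonormal basis in which $P_0$ is diagonal with nonincreasing entries.

### A. The mass transport map

**Lemma 4.** *Let $X=LU$ be invertible, and let $Y$ be the positive definite solution of $YP_0Y=XP_0X'$. Then $\ell_r(Y)\le4\ell_r(L)+\ell_r(X)$ for every $r$.*

*Proof.* For an invertible upper triangular $R$, the function $t\mapsto d_r(P_0^t,RP_0^tR')$ is convex by (2). It is bounded on $[0,\infty)$, because $P_0^{-t/2}R^{\pm1}P_0^{t/2}$ is bounded there. It is therefore nonincreasing, and
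$$d_r(P_0,RP_0R')\le2\ell_r(R).$$
Now $Y=LY_1L'$ with $Y_1=(L'P_0L)^{-1}\#(UP_0U')$. Comparing $Y_1$ with $I=P_0^{-1}\#P_0$ in (2) gives $\ell_r(Y_1)\le\ell_r(L)+\ell_r(U)$. Finally, $\ell_r(U)\le\ell_r(L)+\ell_r(X)$. ∎

**Lemma 5.** *Let a control of cost $J_1$ have transition matrix $T_1=QR$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal. Then $\ell(R)\le\sqrt{J_1}$. Moreover, $Q$ is joined to $I$ by a path of orthogonal matrices of Frobenius length at most $\sqrt{(1+1/\epsilon)J_1}$.*

*Proof.* The first claim follows from Lemma 2. For the second, write $T_t=Q_tR_t$. Then $Q_t'\dot Q_t$ is the antisymmetric matrix with the same strictly lower part as $Q_t'A_tQ_t$. Its norm is at most
$$\|(A_t)_{\rm s}\|_{\rm F}+\|(A_t)_{\rm a}\|_{\rm F}\le\sqrt{(1+1/\epsilon)f_\epsilon(A_t)}.\qquad∎$$

### B. The threshold $\pi^2/2$

**Theorem 2.**

*(i) Let $\epsilon>0$, and suppose that $\vartheta=\sqrt{(1+1/\epsilon)J/2}$ is less than $\pi/2$. Then, in every dimension,*
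$$\sqrt{\bar J}\le\|\hat A\|_{\rm F}\le\sqrt J+\frac{4\vartheta}{\cos\vartheta}.$$

*(ii) For every $J_0>\pi^2/2$ there is $c(J_0)>0$ with the following property. Whenever $\epsilon\ge1$ and $n\ge8\epsilon^{1/3}$, some endpoints satisfy $J\le J_0$ and $\bar J\ge c(J_0)\,\epsilon^{1/3}$.*

*Proof.* (i) By continuity it suffices to prove the bound with $J$ replaced by the cost of a nearly optimal control. Lemma 5 gives $\|Q-I\|_{\rm F}\le\sqrt2\,\vartheta$.

An antisymmetric $\Omega$ satisfies $\|\Omega\|\le\|\Omega\|_{\rm F}/\sqrt2$. So $Q$ turns every vector through an angle at most $\vartheta$, and $Q_{\rm s}\succeq(\cos\vartheta)I$. Hence $Q=LU$ exists.

Write $L^{-1}=I+B_1$ and $L=I+B_2$. Since $(I+B_1)Q$ is upper triangular, it is orthogonal to $B_1$. Thus
$$\cos\vartheta\,\|B_1\|_{\rm F}^2\le\langle B_1Q,B_1\rangle=-\langle Q-I,B_1\rangle,$$
and $\|B_1\|_{\rm F}\le\sqrt2\,\vartheta/\cos\vartheta$. The same bound holds for $B_2$, because $Q'(I+B_2)$ is upper triangular. As $|\log\sigma|\le|\sigma-\sigma^{-1}|/2$,
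$$\ell(L)\le\tfrac12\|B_2-B_1'\|_{\rm F}\le\vartheta/\cos\vartheta.$$
Now apply Lemma 4 to $X=L(UR)$.

(ii) Use Proposition 1 with $r=1$, $m=\lfloor\epsilon^{1/3}\rfloor$ and $\beta$ small. ∎

In particular,
$$\bar J\le81J\qquad\text{if }\epsilon\ge1\text{ and }J\le1.\tag{8}$$

### C. Perturbed transport maps

Beyond the threshold we perturb $P_1$ before transporting. The next lemma controls the resulting antisymmetric part.

**Lemma 6.** *Let $Y$ be positive definite, and let $E$ have rank at most $r$ and $\|E\|\le1/2$. Then $T=(I+E)^{-1}Y$ has a real logarithm $A$ with*
$$\|A-\log Y\|_{\rm F}\le6\|E\|\big(\sqrt r+\ell_r(Y)\big).$$

*Proof.* Put $W=I+E$. The matrix $Y+tW$ is invertible for $t\ge0$, and $\|(Y+tW)^{-1}\|\le2/t$ for $t>0$. So the principal logarithm $A$ exists, and $A-\log Y=\int_0^\infty D_t\,dt$, where
$$\begin{aligned}D_t&=(Y+tI)^{-1}-(T+tI)^{-1}\\&=-(Y+tW)^{-1}EY(Y+tI)^{-1}\\&=-(Y+tI)^{-1}E\big(I-t(Y+tW)^{-1}W\big).\end{aligned}$$
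Let $Y\boldsymbol v_i=y_i\boldsymbol v_i$ with the $\boldsymbol v_i$ orthonormal. The last two expressions give
$$\Big\|\int_1^\infty D_t\boldsymbol v_i\,dt\Big\|\le2\|E\boldsymbol v_i\|\log(1+y_i),\qquad
\Big\|\int_0^1D_t'\boldsymbol v_i\,dt\Big\|\le4\|E'\boldsymbol v_i\|\log(1+y_i^{-1}).$$
Both logarithms are at most $1+|\log y_i|$. The numbers $\|E\boldsymbol v_i\|^2$ are at most $\|E\|^2$ and sum to at most $r\|E\|^2$, and likewise for $E'$. Squaring and summing over $i$ proves the claim. ∎

## V. Upper bounds

### A. Gaussian estimates

In this section $G$ denotes a square matrix with independent standard normal entries. We use three published facts.

- **(G1)** [8] If $S=Z+\gamma G$ is $d\times d$ with $Z$ fixed, and $\boldsymbol v$ is a unit vector, then
$$\Pr(\|S^{-1}\boldsymbol v\|\ge y)\le\frac1{\gamma y},\qquad \Pr(\|S^{-1}\|\ge y)\le\frac{2.35\sqrt d}{\gamma y}.$$
- **(G2)** [11, Props. 10.1 and 10.3] For fixed $D$ and $u>0$,
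$$\Pr\big(\|DGD\|>2\|D\|\|D\|_{\rm F}+u\|D\|^2\big)\le e^{-u^2/2}.$$
- **(G3)** [12, Thm. 4.1.1] For fixed $r\times r$ matrices $B_i$ and independent standard normals $g_i$,
$$\mathbb E\Big\|\sum g_iB_i\Big\|\le\sqrt{2v\log(2r)},\qquad v=\max\Big\{\Big\|\sum B_iB_i'\Big\|,\Big\|\sum B_i'B_i\Big\|\Big\}.$$

Define
$$\phi_x(M)=\sum_i\min\{x,\sigma_i(M)\}=\min_{M=M_1+M_2}\big(\|M_1\|_*+x\operatorname{rank}M_2\big),$$
and write $\phi=\phi_1$. The second formula shows that $\phi_x$ is subadditive. It also shows that, for at most $n$ disjoint diagonal blocks $M_{[i]}$ of $M$,
$$\sum_i\phi(M_{[i]})\le\phi_n(M).\tag{9}$$

The next lemma is an estimate of Wegner type; compare [13]. Its point is that the bound depends on the effective rank $\phi$, and on the dimension only through logarithms.

**Lemma 7.** *Let $n\ge2$, $d\le n$, $0<t_0\le n$ and $H\in\mathbb R^{d\times d}$. Let $t$ be independent of $G$, with density $2t/t_0^2$ on $[0,t_0]$. Then $N=(H+\sqrt t\,G)^{-1}$ satisfies*
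$$\mathbb E\,\phi_n(N)\le C\log^3n\,\big(\mathbb E\,\phi(N)+1/t_0\big).$$

*Proof.* **Step 1.** Let $S=Z+\sqrt\delta\,G$ have order $q\le n$, where $0<\delta\le n$. We claim that
$$\mathbb E\,\phi_n(S^{-1})\le C\sqrt{q/\delta}\,\log n.\tag{10}$$
The two largest singular values of $S^{-1}$ are handled by integrating (G1).

For the others, delete $k\ge2$ columns of $S$, as in [14]. The sum of the inverse squared singular values of the remaining matrix equals the sum, over its columns, of the inverse squared distance to the span of the other columns [15, Lemma A.4]. Conditionally on those other columns, each distance is the length of a shifted Gaussian vector in dimension $k+1$. By Anderson's inequality its inverse square has mean at most $1/(\delta(k-1))$. Interlacing now gives
$$\mathbb E\sum_{i>k}\sigma_i(S^{-1})^2\le\frac q{\delta(k-1)},\qquad\text{so}\qquad \mathbb E\sum_{k<i\le2k}\sigma_i(S^{-1})\le\sqrt{2q/\delta}.$$
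Summing over $k=2,4,8,\dots$ proves (10).

**Step 2.** Let $\kappa=C_0\log n$ with $C_0$ large. If $H$ is invertible, $\delta\le n$ and $\phi(H^{-1})\le1/(\kappa\delta)$, we claim that
$$\mathbb E\,\phi_n\big((H+\sqrt\delta\,G)^{-1}\big)\le C\delta^{-1}\log n.\tag{11}$$
By orthogonal invariance, take $H=\operatorname{diag}(H_1,H_2)$ to be positive diagonal, with $H_1\preceq I$ of order $q$ and $H_2\succ I$. Put $D=\operatorname{diag}(I,H_2^{-1/2})$. Then $\|D\|\le1$ and $q\le\|D\|_{\rm F}^2=\phi(H^{-1})$.

By (G2), the matrix $\tilde G=\sqrt\delta\,DGD$ has norm at most $1/2$ outside an event of probability $n^{-3}$. That event contributes at most $1/n\le1/\delta$. Outside it, block inversion gives
$$(H+\sqrt\delta\,G)^{-1}=D\operatorname{diag}\big(0,(I+\tilde G_{22})^{-1}\big)D+B_1S^{-1}B_2,$$
where $\|B_1\|,\|B_2\|\le\sqrt2$ and
$$S=H_1-\tilde G_{12}(I+\tilde G_{22})^{-1}\tilde G_{21}+\sqrt\delta\,G_{11}.$$
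The first term has trace norm at most $2\phi(H^{-1})$. Apply (10) to $S$, conditionally on the other blocks of $G$. Since $q\le1/\delta$, this proves (11).

**Step 3.** Let $H(u)$ be a matrix Brownian motion started at $H$. Fix $t$, and put $\delta_i=2^{-i}t$ for $1\le i\le i_0:=\lceil\log_2(\kappa n^2)\rceil$. Let $\iota$ be the first index with
$$\phi\big(H(t-\delta_i)^{-1}\big)\le1/(\kappa\delta_i).$$
Such an index exists because $\phi\le n$. The event $\{\iota=i\}$ is determined at time $t-\delta_i$. So (11) gives
$$\mathbb E\,\phi_n(H(t)^{-1})\le C\log n\;\mathbb E[1/\delta_\iota].$$
By minimality of $\iota$,
$$1/\delta_\iota\le2/t+2\kappa\sum_{i<i_0}\phi\big(H((1-2^{-i})t)^{-1}\big).$$
Now average over $t$. We have $\mathbb E[1/t]=2/t_0$, and the density of $(1-2^{-i})t$ is at most four times that of $t$. The lemma follows. ∎

### B. Stabilizing Gaussian elimination

**Proposition 2.** *Let $n\ge2$, let $V\in\mathbb R^{n\times r}$ have orthonormal columns, and let $Z\in\mathbb R^{r\times r}$ and $0<\eta\le1$. Put $\lambda=\log_2(2n/\eta)$. There is $\Xi$ with $\|\Xi\|\le\eta$ such that $Z+\Xi$ is invertible and $I+V(Z+\Xi)^{-1}V'$ has an invertible factorization $LU$ with $\ell_1(L)\le C\lambda$ and*
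$$\ell(L)^2\le C\min\Big\{n\lambda^2,\ \ \frac{r^{3/2}\lambda^3}{\eta},\ \ \frac r{\eta^2}\,e^{C\sqrt{\lambda\log\lambda}}\Big\}.\tag{12}$$

*Proof.* By padding $V$ with zero rows we may assume that $n$ is a power of two. For an interval $\mathcal I\subset\{1,\dots,n\}$, let $V_{\mathcal I}$ consist of the corresponding rows of $V$. Put
$$\Gamma_{\mathcal I}=V_{\mathcal I}'V_{\mathcal I},\qquad H_p=Z+\Xi+\Gamma_{(0,p]}.$$
Each random $\Xi$ below contains an independent summand $\gamma G$ with $\gamma\ge(2n/\eta)^{-C}$. By (G1), with probability at least $0.9$,
$$\max_{0\le p\le n}\|H_p^{-1}\|\le100\,n\sqrt r/\gamma.\tag{13}$$

**The factor $L$.** Woodbury's identity shows that, after $p$ steps of elimination, the diagonal block on $\mathcal I=(p,p']$ is $I+N_{\mathcal I}$, where
$$N_{\mathcal I}=V_{\mathcal I}H_p^{-1}V_{\mathcal I}'.$$
If $\boldsymbol v_i'$ are the rows of $V$, the same identity gives, for $i>j$,
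$$L_{ij}=\boldsymbol v_i'H_j^{-1}\boldsymbol v_j,\qquad (L^{-1})_{ij}=-\boldsymbol v_i'H_{i-1}^{-1}\boldsymbol v_j.$$
So (13) implies $\ell_1(L)\le C\lambda$, and hence the first bound in (12).

Let a dyadic interval $\mathcal I$ have halves $\mathcal I_1,\mathcal I_2$, and let $q$ be the last index of $\mathcal I_1$. Block elimination on $\mathcal I$ uses the multiplier
$$M_{\mathcal I}=(N_{\mathcal I})_{21}\big(I+(N_{\mathcal I})_{11}\big)^{-1}=V_{\mathcal I_2}H_q^{-1}V_{\mathcal I_1}'.$$
Thus $L$ is a product of $\log_2n$ matrices, one for each depth. Each is a direct sum of blocks $\left[\begin{smallmatrix}I&0\\M_{\mathcal I}&I\end{smallmatrix}\right]$. Subadditivity of $\ell$ and the Cauchy–Schwarz inequality give
$$\ell(L)^2\le C\lambda\sum_{\mathcal I}\sum_i\log^2\big(1+\sigma_i(M_{\mathcal I})\big),\tag{14}$$
where $\mathcal I$ runs over the dyadic intervals of length at least two.

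**The second bound.** Take $\Xi=\gamma G$ with $\gamma=c\eta/\sqrt r$. By (G2) and Markov's inequality, $\|\Xi\|\le\eta$ with probability at least $0.9$.

Let $\mathcal E$ be the event (13). Integrating (G1) gives, for fixed $\boldsymbol v$,
$$\mathbb E\big[1_{\mathcal E}\|H_q^{-1}\boldsymbol v\|\big]\le C\lambda\|\boldsymbol v\|/\gamma.$$
For any matrix $B$ and a standard Gaussian vector $\boldsymbol g$, we have $\|B\|_{\rm F}\le\sqrt{\pi/2}\,\mathbb E\|B\boldsymbol g\|$. Therefore
$$\mathbb E\big[1_{\mathcal E}\|M_{\mathcal I}\|_*\big]\le\|V_{\mathcal I_2}\|_{\rm F}\,\mathbb E\big[1_{\mathcal E}\|H_q^{-1}V_{\mathcal I_1}'\|_{\rm F}\big]\le C\lambda\operatorname{tr}\Gamma_{\mathcal I}/\gamma.$$
The traces sum to $r$ at each depth, and $\log^2(1+\sigma)\le\sigma$. So (14) and Markov's inequality give $\ell(L)^2\le C\lambda^3r/\gamma$ for some admissible $\Xi$.

**The third bound.** Put $s=c\eta^2/\lambda^5$ and $\gamma=\sqrt{s/r}$. For each dyadic $\mathcal I$, define:

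- $\theta_{\mathcal I}=\operatorname{tr}\Gamma_{\mathcal I}+|\mathcal I|/n$, so that these numbers sum to at most $2r$ at each depth;
- $\hat\Gamma_{\mathcal I}$, obtained from $\Gamma_{\mathcal I}$ by lowering to $s$ all eigenvalues above $s$;
- a matrix $W_{\mathcal I}$ of full row rank with $W_{\mathcal I}'W_{\mathcal I}=\Gamma_{\mathcal I}$, absent if $\Gamma_{\mathcal I}=0$.

Take
$$\Xi=\gamma G+\sum_{\mathcal I}\Big(\xi_{\mathcal I}\hat\Gamma_{\mathcal I}+\sqrt{t_{\mathcal I}}\,W_{\mathcal I}'G_{\mathcal I}W_{\mathcal I}\Big),$$
with all random variables independent. Here $\xi_{\mathcal I}$ has density $e^{-|\xi|/\lambda}/(2\lambda)$, and $t_{\mathcal I}$ is distributed as in Lemma 7 with $t_0=s/\theta_{\mathcal I}\le n$.

We first check the size of $\Xi$. Each $\xi_{\mathcal I}$ is Gaussian with an exponentially distributed variance of mean $2\lambda^2$. With probability at least $0.9$, all these variances are at most $C\lambda^3$. Condition on them and on the $t_{\mathcal I}$. We have
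$$\hat\Gamma_{\mathcal I}^2\preceq s\Gamma_{\mathcal I},\qquad t_{\mathcal I}(\operatorname{tr}\Gamma_{\mathcal I})\Gamma_{\mathcal I}\preceq s\Gamma_{\mathcal I},\qquad\sum_{\mathcal I}\Gamma_{\mathcal I}\preceq\lambda I.$$
So (G3) applies with $v\le C\lambda^4s$. For small $c$, it follows that $\|\Xi\|\le\eta$ with probability at least $0.8$.

Next we compare two scales. Fix $\mathcal I=(p,p']$, and let $\mathcal K=(q,q']$ be one of its $2^j$ descendants $j$ levels below. The interval $(p,q]$ is a disjoint union of at most $j$ dyadic intervals $\mathcal J$. Hence
$$H_q=H_p+\sum_{\mathcal J}\hat\Gamma_{\mathcal J}+R,\qquad\operatorname{rank}R\le\theta_{\mathcal I}/s.$$
Removing $R$ changes the inverse by a matrix of rank at most $\theta_{\mathcal I}/s$. Adding $\sum\hat\Gamma_{\mathcal J}$ shifts at most $\lambda$ of the variables $\xi_{\mathcal J}$ by one, which changes their joint density by a factor at most $e$. Thus
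$$\mathbb E\,\phi(N_{\mathcal K})\le\theta_{\mathcal I}/s+e\,\mathbb E\,\phi\big(V_{\mathcal K}H_p^{-1}V_{\mathcal K}'\big).$$
The matrices in the last term are disjoint diagonal blocks of $N_{\mathcal I}$. By (9),
$$\sum_{\mathcal K}\mathbb E\,\phi(N_{\mathcal K})\le2^j\theta_{\mathcal I}/s+e\,\mathbb E\,\phi_n(N_{\mathcal I}).\tag{15}$$

The nonzero singular values of $N_{\mathcal I}$ are those of $W_{\mathcal I}H_p^{-1}W_{\mathcal I}'$. Condition on everything except $t_{\mathcal I}$ and $G_{\mathcal I}$. By Woodbury's identity, this matrix almost surely has the form $(H+\sqrt{t_{\mathcal I}}\,G_{\mathcal I})^{-1}$ with $H$ fixed. The required inverses exist because of the summand $\gamma G$. Lemma 7 therefore bounds the last term of (15).

Let $\Phi_l$ be the sum of $\mathbb E\,\phi(N_{\mathcal I})$ over the intervals of depth $l$. We have shown that
$$\Phi_0\le r,\qquad\Phi_{l+j}\le C\lambda^3\big(\Phi_l+2^jr/s\big).$$
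Iterate with steps $j\le\lceil\sqrt{\lambda\log\lambda}\rceil$. At most $1+\sqrt{\lambda/\log\lambda}$ steps are needed, so
$$\Phi_l\le\frac rs\,e^{C\sqrt{\lambda\log\lambda}}\quad\text{for all }l.$$

Finally, $(N_{\mathcal I})_{11}$ has at most $2\phi(N_{\mathcal I})$ singular values above $1/2$. So $(I+(N_{\mathcal I})_{11})^{-1}$ is the sum of a matrix of norm at most $2$ and one of rank at most $2\phi(N_{\mathcal I})$. This gives $\phi(M_{\mathcal I})\le4\phi(N_{\mathcal I})$.

On the event (13), each term of (14) is at most $C\lambda^2\min\{1,\sigma_i(M_{\mathcal I})\}$. Markov's inequality now gives the third bound. We keep whichever of the two choices of $\Xi$ gives the smaller $\ell(L)$. ∎

### C. The worst-case ratio

**Proposition 3.** *Let $n\ge2$, $\epsilon\ge1$ and $J\ge1$, and put $\Lambda=\log_2(2n\epsilon)$. Then*
$$\bar J\le C(J+n\Lambda^2),\tag{16}$$
$$\bar J\le C\epsilon^{1/3}J^{4/3}\Lambda^6\quad\text{if }J\le\epsilon^2,\tag{17}$$
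$$\bar J\le\epsilon^{1/2}J\,e^{C\sqrt{\Lambda\log\Lambda}}.\tag{18}$$

*Proof.* Take a control of cost at most $2J$. By Lemma 5, its transition matrix is $QR$ with $\|Q-I\|_{\rm F}^2\le4J$ and $\ell(R)\le\sqrt{2J}$.

We first reduce to low rank. Put $h=\lceil\log_2n\rceil$. Truncating the singular value decomposition of $Q-I$ gives $Q=Q_0+N_0$ with
$$\|Q_0-I\|\le\frac1{8h},\qquad\|Q_0-I\|_{\rm F}^2\le4J,\qquad\|N_0\|\le2,\qquad\operatorname{rank}N_0\le256Jh^2.$$
Let $\mathcal L$ take the strictly lower part of a matrix. The classical dyadic splitting gives $\|\mathcal L(M)\|\le h\|M\|$. So the equation
$$B=-\mathcal L\big((I+B)(Q_0-I)\big)$$
is solved by contraction, with $\|B\|\le1/7$ and $\|B\|_{\rm F}\le C\sqrt J$.

Then $Q_0=L_0U_0$ with $L_0=(I+B)^{-1}$ and $U_0=(I+B)Q_0$. These factors and their inverses have norm at most $2$, and $\ell(L_0)\le C\sqrt J$. Hence
$$Q=L_0(I+VKV')U_0,\qquad\|K\|\le8,$$
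where $V$ has $r$ orthonormal columns and $1\le r\le\min\{n,CJ\Lambda^2\}$.

Let $c_0\epsilon^{-1/2}\le\eta\le c_0$, with $c_0$ a small constant, so that $\lambda\le C\Lambda$. Choose an invertible $K_1$ within $\eta$ of $K$. Apply Proposition 2 with $Z=K_1^{-1}$, obtaining $\Xi$ and a lower factor $L$. The matrix $\tilde K=K_1(I+\Xi K_1)^{-1}$ is within $C\eta$ of $K$. Therefore
$$L_0(I+V\tilde KV')U_0=(I+E)Q,\qquad\|E\|\le C\eta\le\tfrac12,\qquad\operatorname{rank}E\le r.$$

The matrix $X=(I+E)QR$ has lower factor $L_0L$, and $\ell(X)\le C(\sqrt J+\eta\sqrt r)$. By Lemma 4, the positive definite solution of $YP_0Y=XP_0X'$ satisfies
$$\ell(Y)\le4\ell(L)+C(\sqrt J+\eta\sqrt r),\qquad\ell_r(Y)\le C(\Lambda\sqrt r+\sqrt J).$$
Now $T=(I+E)^{-1}Y$ satisfies $TP_0T'=P_1$. Its logarithm from Lemma 6 is an admissible constant system matrix. Since $\log Y$ is symmetric, we obtain
$$\bar J\le C\big(\ell(L)^2+J+\epsilon\eta^2(\Lambda^2r+J)\big).$$
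Use the three bounds in (12) with
$$\eta=c_0\epsilon^{-1/2},\qquad\eta=c_0(\sqrt J/\epsilon)^{1/3},\qquad\eta=c_0\epsilon^{-1/4},$$
respectively. This gives (16), (17) and (18). ∎

**Theorem 3.** *Let $n\ge2$ and $\epsilon\ge1$.*

*(i) If $\epsilon\le n$, then $\rho_n(\epsilon)\le\mu\exp\big(C\sqrt{\log n\,\log\log4n}\big)$.*

*(ii) If $\epsilon\ge n$, then $\rho_n(\epsilon)\le C\mu\log^6\epsilon$ and $\rho_n(\epsilon)\le Cn\log^2\epsilon$.*

*Proof.* By (8) we may assume $J\ge1$. In case (i) we have $\mu=\epsilon^{1/2}$, and the claim is (18).

In case (ii), (16) gives $\bar J/J\le C(1+n/J)\log^2\epsilon$. This proves the second bound, and also the first when $J\ge n$. For $1\le J\le n$, we combine (16) and (17) with
$$\min\{n/J,(\epsilon J)^{1/3}\}\le\min\{n,\ (n/J)^{1/4}(\epsilon J)^{1/4}\}=\mu.\qquad∎$$

## VI. Examples

### A. Exchanging two variances

Take $P_0=\operatorname{diag}(\kappa,1)$ and $P_1=\operatorname{diag}(1,\kappa)$. The case $\kappa=2$ is the first example in [1]. Lemma 1 gives $J\le\pi^2/2$ for all $\kappa$ and $\epsilon$, while $\|\hat A\|_{\rm F}^2=\frac12\log^2\kappa$.

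For $\epsilon\ge2$ and $\kappa$ sufficiently large in terms of $\epsilon$, the best constant matrix has cost of order $\log^2\epsilon$. This follows from the proof of Theorem 1, together with (8) and (16). The loss is only logarithmic because a single leading minor vanishes.

### B. Many vanishing minors

For $r=m=1$, with no moves of size zero appended, the matrix (4) is
$$X=\begin{bmatrix}0&-\beta&\beta&-1\\\beta&1&0&0\\\beta&0&1&0\\1&0&0&0\end{bmatrix}.$$
Its leading minors are $0,\beta^2,0,1$. For general $m$, the value $\beta^2/m$ alternates with zero $m$ times, and $J$ stays bounded.

For fixed $\beta$, a constant system must then either pay order $m$ through $A_{\rm s}$, or pay order $\epsilon/m^2$ to move the minors away from zero. Balancing the two gives the exponent $1/3$ in Theorem 2. For larger $r$, the quadtree visits $r^2$ different pairs of null vectors at a cost $J=O(r)$. No small perturbation resolves most of these pairs, which raises the exponent to $1/2$.

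## VII. Discussion

We have determined the worst-case gain of time-varying over constant system matrices, for $\epsilon\ge1$, up to a subpolynomial factor. No choice of constant matrix turns the bound of [1, Prop. 5] into a uniform constant-factor estimate of $J$. By Theorem 2, such an estimate does hold in every dimension when $(1+1/\epsilon)J$ stays a fixed distance below $\pi^2/2$.

The lower bounds use endpoints with very large condition numbers, so they say nothing about typical or well-conditioned data. For $\epsilon<1$, comparing the costs gives $\rho_n(\epsilon)\le\rho_n(1)/\epsilon$, and we have not determined the true dependence on $\epsilon$ there. For each fixed $\epsilon>0$ our results give $\rho_n(\epsilon)=n^{o(1)}$. Whether $\rho_n(\epsilon)$ stays bounded as $n\to\infty$ remains open.
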